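# A short proof of the jackknife log likelihood expansion, with sharp moment exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The jackknife information criterion of Lee, Babu and Rao (2012) rests on an expansion of the jackknifed log likelihood, whose remainder is asserted to vanish almost surely and in expectation. Their regularity conditions require only an integrable envelope $h$ for the log density and its first three derivatives. We give a short proof of a corrected form of this theorem from a single deterministic inequality. Under their conditions, and after a misprinted factor is repaired, the remainder tends to zero (a) in probability, (b) almost surely if $E h^q<\infty$ for some $q>1$, and (c) in $L^1$ if $E h^2<\infty$. Counterexamples show that neither moment exponent can be lowered. In particular, the theorem is false under its original hypotheses alone.

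*Keywords:* Jackknife; Information criterion; Misspecified model; Asymptotic bias; Uniform integrability

## 1. Introduction

Let a family of densities $\{f_\theta:\theta\in\Theta\}$ be fitted to $n$ independent observations from a density $g$, which need not belong to the family. The Kullback–Leibler divergence of $f_\theta$ from $g$ is smallest at the point $\theta_g$ that maximizes $E\log f_\theta(X)$. Competing families can therefore be ranked by estimating $nE\log f_{\theta_g}(X)$. The maximum of the log likelihood $L$ overestimates this quantity on average.

Akaike (1974) and Takeuchi (1976) dealt with the related bias in prediction by explicit penalties, and Stone (1977) connected Akaike's penalty with cross-validation. Lee, Babu and Rao (2012), cited below as LBR, used the jackknife instead. Write $L_{-i}$ for the log likelihood with observation $i$ removed. Their main result, Theorem 3, expands
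$$J_n=n\max L-\sum_{i=1}^n\max L_{-i}$$
as $L(\theta_g)$, plus a centered quadratic term, plus a remainder $\epsilon_n$. It asserts that $\epsilon_n\to0$ almost surely and that $E\epsilon_n\to0$. A related statement on the mean of the jackknife, in a different framework, is Lemma EC.2 of Iyengar et al. (2023).

The theorem of LBR cannot be proved exactly as printed. The coefficient $1/n$ of its quadratic term should be $1/(2n)$, as it is in their display (17). More seriously, both assertions about $\epsilon_n$ can fail under their hypotheses. We prove both assertions when the envelope in those hypotheses is square integrable, and we show that no lower moment suffices. We also prove the expansion in probability with no added assumption.

The argument of LBR first establishes two consistency theorems by subsequence arguments. It then linearizes the full and delete-one estimators and substitutes the results into Taylor expansions. Our proof works with maximum values and linearizes no estimator. One estimate, applied to $L$ and to every $L_{-i}$, locates the maximizers and evaluates the maxima. The result is a bound on $\epsilon_n$ for every sample, from which each mode of convergence follows in a few lines.

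The ingredients are known. The estimate just mentioned is a form of the standard comparison between the optimality gap and the squared gradient of a strongly convex function (Boyd and Vandenberghe, 2004, Section 9.1.2). The compactness step is that of Wald (1949). The splitting (5) of $J_n$, and the gradient identity following it, are also used by LBR. Deterministic and finite sample treatments of smooth estimators are given by Spokoiny (2012) and, including delete-one estimators, by Kuchibhotla (2018) and Wilson et al. (2020).

Section 2 fixes the assumptions and notation. Section 3 treats the full and delete-one maxima together, and Section 4 proves the expansion. Section 5 contains the counterexamples, which the proof does not use. Section 6 compares the result with the original.

## 2. Preliminaries

Let $X_1,X_2,\ldots$ be iid with density $g$. Put $l_i(\theta)=\log f_\theta(X_i)$, $L=\sum_{i\le n}l_i$ and $L_{-i}=L-l_i$. The conditions of LBR, assumed throughout, are as follows.

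- **(J1)** $\Theta\subset\mathbb R^p$ is compact.
- **(J2)** Different parameters give different densities.
- **(J3)** $El_1(\theta)$ has a unique maximizer $\theta_g$. It is an interior point, and $E\nabla l_1(\theta_g)=0$.
- **(J4)** Each $l_i$ is continuous on $\Theta$ and $C^3$ in the interior. The absolute values of $l_i$ and of its partial derivatives up to order three are at most $h(X_i)$, where $0<Eh(X_1)<\infty$.
- **(J5)** For each $\theta$, the matrices $E[\nabla l_1(\theta)\nabla l_1(\theta)^T]$ and $-E\nabla^2l_1(\theta)$ are finite and positive definite. They coincide if $g=f_{\theta_g}$. We write $\Lambda=-E\nabla^2l_1(\theta_g)$.

As in displays (2) and (6) of LBR, $\hat\theta_n$ and $\hat\theta_{-i}$ denote maximizers of $L$ and $L_{-i}$ over $\Theta$.

Besides the strong law and the central limit theorem, we use three classical facts about iid random vectors $\xi_i$ and their centered sums $\Sigma_n=\sum_{i\le n}(\xi_i-E\xi_1)$. For the first two, see Gut (2005).

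- **(F1)** If $E|\xi_1|^q<\infty$ with $1<q<2$, then $\Sigma_n=o(n^{1/q})$ a.s. (Marcinkiewicz–Zygmund).
- **(F2)** If $\xi_1$ is real with finite variance $\sigma^2$, then $\limsup\Sigma_n^2/(2n\log\log n)=\sigma^2$ a.s. (Hartman–Wintner).
- **(F3)** If $E|\xi_1|^2<\infty$, then $|\Sigma_n|^2/n$ and $\sum_{i\le n}|\xi_i|^2/n$ are uniformly integrable sequences.

Fact (F3) holds because each sequence is nonnegative, converges in law, and has the same mean as its limit (Billingsley, 1999, Theorem 3.6).

**Normalization.** In the rest of this section, in Section 3 and in the proof of Theorem 1, we take $\Lambda^{1/2}(\theta-\theta_g)$ as the parameter and subtract $l_i(\theta_g)$ from $l_i$. This replaces $J_n$ by $J_n-L(\theta_g)$ and gives
$$\theta_g=0,\qquad \Lambda=I,\qquad l_i(0)=0.$$
A fixed multiple $h_i$ of $h(X_i)$ bounds $|l_i|$ and the Euclidean norms of its first three derivative arrays. Put $\mu=Eh_1$ and $s_i=\nabla l_i(0)$. We write $\|\cdot\|$ for the operator norm, and $C$ for constants that depend on neither $n$ nor the sample.

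Fix $r>0$ so that the ball $|\theta|\le r$ lies in the interior of $\Theta$ and $(\mu+1)r\le1/4$. By (J3), $El_1(\theta)<0$ for $\theta\ne0$. By dominated convergence, each such $\theta$ has a relatively open neighborhood $N\subset\Theta$ with $E\sup_Nl_1<0$. Finitely many of these, $N_1,\ldots,N_m$, cover $\{\theta\in\Theta:|\theta|\ge r\}$. Put $u_{ik}=\sup_{N_k}l_i$, and choose $0<\eta\le r/2$ with $Eu_{1k}<-\eta$ for all $k$.

Regard $Y_i=(s_i,\nabla^2l_i(0),h_i,u_{i1},\ldots,u_{im})$ as one Euclidean vector, so that $|Y_i|\le Ch_i$. Define
$$\Delta_n=\frac1n\Big|\sum_{i=1}^n(Y_i-EY_1)\Big|+\frac1n\max_{i\le n}h_i,\qquad G_n=\{\Delta_n\le\eta\}.$$
The second term of $\Delta_n$ allows for the removal of any one observation. The strong law, which also yields $h_n/n\to0$, shows that
$$\Delta_n\to0\quad\text{a.s.}\tag{1}$$

## 3. Full and delete-one maximum likelihood estimators

**Lemma 1.** *Let $F$ be $C^2$ near the segment $[a,b]$, with $\nabla F(a)=0$ and $\|I+\nabla^2F/n\|\le\delta\le1/2$ on the segment. Put $v=|\nabla F(b)|$. Then*
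$$n|b-a|\le2v,\qquad \big|2n\{F(a)-F(b)\}-v^2\big|\le14\,\delta v^2.$$

**Proof.** Let $d=n|b-a|$. Taylor's formula at $a$, for $\nabla F$ and for $F$, gives
$$|v-d|\le\delta d,\qquad \big|2n\{F(a)-F(b)\}-d^2\big|\le\delta d^2.$$
The first inequality implies $d\le2v$ and $|v^2-d^2|\le\frac52\delta d^2$. The total error is thus at most $\frac72\delta d^2\le14\delta v^2$. □

**Lemma 2.** *Suppose that $G_n$ occurs. Let $F$ be any of $L,L_{-1},\ldots,L_{-n}$, and let $a$ maximize $F$. Then $\nabla F(a)=0$,*
$$|a|\le2|\nabla F(0)|/n\le2\Delta_n,\tag{2}$$
*and, whenever $|b|\le2\Delta_n$,*
$$\big|2n\{\max F-F(b)\}-|\nabla F(b)|^2\big|\le C\Delta_n|\nabla F(b)|^2.\tag{3}$$

**Proof.** On each $N_k$,
$$F\le\sum_iu_{ik}+\max_ih_i\le n(Eu_{1k}+\Delta_n)<0=F(0).$$
Hence $|a|<r$ and $\nabla F(a)=0$. In the same way, the definition of $\Delta_n$ gives $|\nabla F(0)|\le n\Delta_n$, $\|nI+\nabla^2F(0)\|\le n\Delta_n$ and $\sum_ih_i\le n(\mu+1)$. The bound on third derivatives then yields
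$$\|I+\nabla^2F(\theta)/n\|\le\Delta_n+(\mu+1)|\theta|\le1/2\qquad(|\theta|\le r).$$
Lemma 1 on $[a,0]$ with $\delta=1/2$ proves (2). The segment $[a,b]$ therefore lies in the ball of radius $2\Delta_n\le r$, and Lemma 1 with $\delta=(2\mu+3)\Delta_n\le 1/2$ proves (3). □

By (1) and (2), $\hat\theta_n$ and the $\hat\theta_{-i}$ are strongly consistent, uniformly in $i$. This recovers Theorems 1 and 2 of LBR.

## 4. Jackknife log likelihood

**Definition 1.** In the original parametrization, let
$$J_n=nL(\hat\theta_n)-\sum_{i=1}^nL_{-i}(\hat\theta_{-i}),\qquad U_n=\frac1{2n}\sum_{i\ne j}\nabla l_i(\theta_g)^T\Lambda^{-1}\nabla l_j(\theta_g),$$
where the last sum runs over ordered pairs. The jackknife information criterion is $-2J_n$. The remainder $\epsilon_n$ is defined by
$$J_n=L(\theta_g)+U_n+\epsilon_n.\tag{4}$$

**Theorem 1.** *Assume (J1)–(J5). Then $EU_n=0$, and the following hold.*

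*(a) $\epsilon_n\to0$ in probability and $\epsilon_n=o(\log\log n)$ a.s. Moreover $E[|\epsilon_n|1_{G_n}]\to0$, and almost surely $G_n$ occurs for all large $n$.*

*(b) If $Eh(X_1)^q<\infty$ for some $q>1$, then $\epsilon_n\to0$ a.s.*

*(c) If $Eh(X_1)^2<\infty$, then also $E|\epsilon_n|\to0$. In particular, $EJ_n-nE\log f_{\theta_g}(X_1)\to0$.*

**Proof.** Independence and (J3) give $EU_n=0$. Normalize as in Section 2, which leaves $U_n$ and $\epsilon_n$ unchanged. Put
$$S=\sum_is_i,\qquad Q=\sum_i|s_i|^2,\qquad T_n=(|S|^2+Q)/n,$$
so that $2nU_n=|S|^2-Q$. Since $\sum_iL_{-i}=(n-1)L$,
$$J_n=\max L-\sum_i\{\max L_{-i}-L_{-i}(\hat\theta_n)\}.\tag{5}$$

Suppose first that $G_n$ occurs. Then $\nabla L_{-i}(\hat\theta_n)=-\nabla l_i(\hat\theta_n)$. Apply (3) to $L$ at $b=0$ and to each $L_{-i}$ at $b=\hat\theta_n$. With $\hat Q=\sum_i|\nabla l_i(\hat\theta_n)|^2$, this gives
$$\big|2nJ_n-(|S|^2-\hat Q)\big|\le C\Delta_n(|S|^2+\hat Q).$$
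By the triangle inequality and the bound $|\hat\theta_n|\le2|S|/n$ from (2),
$$\big(\hat Q^{1/2}-Q^{1/2}\big)^2\le\sum_i|\nabla l_i(\hat\theta_n)-s_i|^2\le|\hat\theta_n|^2\Big(\max_ih_i\Big)\sum_ih_i\le C\Delta_n|S|^2.$$
Thus $|\hat Q-Q|\le C\Delta_n^{1/2}(|S|^2+Q)$, and so $|\epsilon_n|\le C\Delta_n^{1/2}T_n$.

Suppose next that $G_n$ fails, so that $\Delta_n>\eta$. Since $|\max L-\max L_{-i}|\le h_i$,
$$|J_n|\le\sum_ih_i\le n(\mu+\Delta_n)\le Cn\Delta_n^2.$$
Also $|U_n|\le T_n$. For every sample, therefore,
$$|\epsilon_n|\le C\Delta_n^{1/2}T_n1_{G_n}+C(n\Delta_n^2+T_n)1_{G_n^c}.\tag{6}$$

(a) By (J5), $E|s_1|^2<\infty$. Hence $T_n=O(\log\log n)$ a.s. by (F2) and the strong law, and $T_n$ is uniformly integrable by (F3). By (1), the last term of (6) is eventually zero a.s., and the bounded factor $\Delta_n^{1/2}1_{G_n}$ tends to zero a.s. All the assertions in (a) follow.

(b) We may take $q<2$. Fact (F1) and $\max_ih_i^q\le\sum_ih_i^q=O(n)$ give $\Delta_n=O(n^{1/q-1})$ a.s. Hence $\Delta_n^{1/2}T_n\to0$ a.s.

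(c) Now $E|Y_1|^2<\infty$, and
$$n\Delta_n^2\le\frac2n\Big|\sum_i(Y_i-EY_1)\Big|^2+\frac2n\sum_ih_i^2$$
is uniformly integrable by (F3). As $P(G_n^c)\to0$, the last term of (6) tends to zero in mean. The first term was treated in (a). □

**Remark on the coefficient.** By the central limit theorem and (J5), $U_n$ has a nondegenerate limit law. Part (a) therefore shows that the printed coefficient $1/n$, which would put $2U_n$ in (4), cannot give a vanishing remainder.

**Remark on the stochastic order.** Since $|U_n|\le T_n$, conditions (J1)–(J5) alone give $J_n=L(\theta_g)+O(\log\log n)$ a.s. This is Theorem 4(1) of LBR.

## 5. When the envelope has fewer moments

**Proposition 1.** *For each statement below there is a one-parameter model satisfying (J1)–(J5) in which it holds.*

*(i) $\liminf\epsilon_n=-\infty$ a.s.*

*(ii) $Eh(X_1)^q<\infty$ for every $1\le q<2$, but $\limsup E\epsilon_n=+\infty$.*

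*Both statements remain true if $U_n$ is replaced by $2U_n$ in (4).*

**Proof.** The two examples share one construction, and we do not normalize. Let $X$ be uniform on $[0,1]$. Realize as functions of $X$ a symmetric sign $Z$ and an independent variable $V\ge0$. On $[16,\infty)$ give $V$ the density
$$\frac{c}{v^2\log v\,(\log\log v)^{3/2}}\quad\text{in case (i)},\qquad\frac{c(\log v)^4}{v^3}\quad\text{in case (ii)},$$
where $c>0$ is small, and place the remaining mass at $0$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\kappa(v)=(\log\log(v+16))^{1/4}\ge1$. For $\theta\in\Theta=[-3,3]$, put
$$\beta(\theta)=\tfrac12V\theta^2\chi(\kappa(V)\theta),\qquad l(\theta)=-\tfrac12(\theta-Z)^2+\beta(\theta)-3V-1.$$
Since $0\le\beta\le2V$, we have $l\le-V-1$. Define $f_\theta=e^{l(\theta)}$ on $[0,1]$ and $f_\theta=1-Ee^{l(\theta)}$ on $(1,2]$. This is a probability density on $[0,2]$, smooth in $\theta$, and $\log f_\theta(X)=l(\theta)$.

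Condition (J1) is clear, and (J2) follows from $E[Zl(\theta)]=\theta$. With $\phi(t)=t^2\chi(t)/2$,
$$\beta^{(j)}(\theta)=V\kappa(V)^{j-2}\phi^{(j)}(\kappa(V)\theta).$$
So (J4) holds with $h=C(1+V\kappa(V))$. This envelope is integrable in case (i) and has every moment below two in case (ii).

Take $c$ so small that $EV\cdot\sup|\phi''|\le1/2$. Then $-El''\ge1/2$ everywhere. As $l'(0)=Z$, condition (J3) holds with $\theta_g=0$, and $\Lambda=1-EV$. For each fixed $\theta$ the variable $l'(\theta)$ is bounded, because $\beta'(0)=0$ and $\beta'(\theta)=0$ whenever $\kappa(V)|\theta|>2$. Its variance is at least one, and $g\ne f_0$, so (J5) holds. Every sample maximizer lies in $[-2,2]$, so it also solves the likelihood equation.

With $S=\sum_iZ_i$ we have
$$L(\theta)-L(0)=S\theta-\frac n2\theta^2+\sum_i\beta_i(\theta),\qquad U_n=\frac{S^2-n}{2n\Lambda}.\tag{7}$$

(i) Put $\gamma_n=c(\log\log n)^{-1/2}$. For $n\ge16$, integration gives
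$$E[V;V>n]=2\gamma_n,\qquad E[V^2;V\le n]=O(n/\log n).$$
In particular $P(\max_{i\le n}V_i>n)\le2\gamma_n\to0$. The average of the variables $V_i1_{\{V_i\le n\}}$ has mean $EV-2\gamma_n$ and variance $O(1/\log n)=o(\gamma_n^2)$. By Chebyshev's inequality, the events
$$A_n=\Big\{\frac1n\sum_iV_i\le EV-\gamma_n\Big\}$$
satisfy $P(A_n)\to1$.

On $A_n$, the bound $\beta_i(\theta)\le V_i\theta^2/2$ and (7) give $L(\theta)-L(0)\le S\theta-n(\Lambda+\gamma_n)\theta^2/2$. By (5), $J_n\le\max L$. Hence, on $A_n$,
$$\epsilon_n\le\frac{S^2}{2n(\Lambda+\gamma_n)}-U_n=\frac1{2\Lambda}-\frac{S^2}{2n}\,\frac{\gamma_n}{\Lambda(\Lambda+\gamma_n)}.\tag{8}$$

By (F2), almost surely $S^2\ge n\log\log n$ along an infinite sequence of indices determined by the $Z_i$. Condition on the $Z_i$. The events $A_n$ are independent of them and have probabilities tending to one. By Fatou's lemma, infinitely many $A_n$ occur along this sequence, almost surely. Along those indices the right side of (8) tends to $-\infty$. Since $U_n\ge0$ there, $\epsilon_n-U_n$ tends to $-\infty$ as well.

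(ii) Let $w_n=E[\max L-L(0)]$ for a sample of size $n$. Each delete-one sample is an iid sample of size $n-1$, so
$$E\epsilon_n=E(\epsilon_n-U_n)=n(w_n-w_{n-1}).$$
If this sequence were bounded above, summation would give $w_n=O(\log n)$.

Suppose that $V_i\ge n\log n$ for some $i\le n$. Taking $\theta=1/\kappa(V_i)$ in (7) shows that, for large $n$,
$$\max L-L(0)\ge\frac{V_i}{2\kappa(V_i)^2}-\frac{3n}2\ge n.$$
Now $\pi_n=P(V\ge n\log n)\sim c(\log n)^2/(2n^2)$, and $\max L-L(0)$ is always nonnegative. Consequently
$$w_n\ge n\{1-(1-\pi_n)^n\}\sim\frac c2(\log n)^2,$$
which rules out $w_n=O(\log n)$. □

## 6. Discussions

The examples correspond to two steps in the original proof. After its displays (15) and (16), a vanishing error in the Hessian is multiplied by a quantity of order $|S|^2/n$, and the product is treated as vanishing. That quantity is infinitely often of order $\log\log n$, so an almost sure statement requires a rate for the error. The error terms are also taken to have vanishing means, although they are controlled only when the estimators are near $\theta_g$. The two terms of (6) account for these two effects.

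For model selection, the conclusion of LBR stands whenever (J1)–(J5) hold with a square integrable envelope: the criterion $-2J_n$ estimates $-2nE\log f_{\theta_g}(X_1)$ with a bias tending to zero. If the envelope is merely integrable, the expansion still holds in probability, but the bias can be unbounded.
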